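\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Forward Euler for the Regularized KL Divergence]
{Forward Euler for the Regularized KL Divergence: Sharp Step Sizes and Convergence without Convexity}
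\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu and Li proved that projected forward Euler decreases the Gaussian-regularized Kullback--Leibler (KL) divergence when the step is exponentially small in $1/\epsilon$, where $\epsilon$ is the variance of the kernel. They also proved convergence to a minimizer when the regularized functional is geodesically convex. We determine the admissible step together with its leading constant. It is $(8+o(1))\epsilon^2/D^2$ on a domain of diameter $D$, and $(1+o(1))\epsilon/\ln N$ for $N$ particles on arbitrary convex domains. Beyond either threshold the scheme can cycle. We then show that the convexity hypothesis fails for all small $\epsilon$, and we dispense with it. For a smooth domain, a smooth and possibly nonconvex potential, and a positive Lipschitz initial density, the iterates follow the Fokker--Planck equation uniformly in time. They converge linearly to the true KL minimizer, up to an error that is a power of $\epsilon$.
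\end{abstract}

\maketitle

\section{Introduction}

Sampling from a density $\rho^*=e^{-U}$ on a convex set $\cC\subset\R^d$ can be posed as the optimization problem
\begin{equation}\label{eqn:min}
\rho^*=\operatorname{argmin}_{\rho\in\mathcal P(\cC)}\KL[\rho|\rho^*]\,.
\end{equation}
The Wasserstein gradient flow of this objective~\cite{JKO} is the Fokker--Planck equation
\begin{equation}\label{eqn:FP}
\partial_tp_t=\nabla\cdot(\nabla p_t+p_t\nabla U)\quad\text{in }\cC,\qquad(\nabla p_t+p_t\nabla U)\cdot\mathbf n=0\quad\text{on }\partial\cC\,.
\end{equation}
Xu and Li~\cite{XL} showed that the forward Euler discretization of this flow can break down. They proposed to apply it instead to the regularized KL divergence
\begin{equation}\label{eqn:F}
F^\epsilon[\rho]=\int U\,d\rho+H^\epsilon[\rho]\,,\qquad H^\epsilon[\rho]=\int\ln(\gamma_\epsilon*\rho)\,d\rho\,,
\end{equation}
where $\gamma_\epsilon(x)=(2\pi\epsilon)^{-d/2}e^{-|x|^2/(2\epsilon)}$. (Their kernel is not normalized, which shifts $F^\epsilon$ by a constant.) Projecting onto $\cC$ after each step gives projected gradient descent (PGD):
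\begin{equation}\label{eqn:PGD}
\rho_{n+1}=\Big(\proj_\cC\circ\big(\Id-h\nabla\tfrac{\delta F^\epsilon}{\delta\rho}\big|_{\rho_n}\big)\Big)_\#\rho_n\,.
\end{equation}

Their convergence result~\cite[Theorem 4.5]{XL} assumes that $\cC\subset\mathcal B(0;R_0)$, that $\nabla U$ is $C_1$-Lipschitz, and that
\begin{equation}\label{eqn:old}
h\le\frac1L\,,\qquad L=C_1+\frac3\epsilon e^{8R_0^2/\epsilon}\,.
\end{equation}
It gives monotone decay of $F^\epsilon$ and an $O(n^{-1/2})$ bound on the shortest of the first $n$ steps. Convergence to a minimizer is obtained only if $F^\epsilon$ is geodesically convex. In the experiment of~\cite{XL}, condition~\eqref{eqn:old} demands $h<e^{-720}$, yet the computation succeeds with $h=0.05$. This gap raises the question that we study.

\medskip
\begin{center}
\textbf{Main Question:}\quad\emph{How large can $h$ be, and does~\eqref{eqn:PGD} then solve~\eqref{eqn:min}?}
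\end{center}
\medskip

Our answer, in each fixed dimension, has two parts.
\begin{enumerate}
\item On a domain of diameter $D$, decay and the $O(n^{-1/2})$ bound hold up to $h=(8+o(1))\epsilon^2/D^2$. For $N$ particles they hold up to $h=(1+o(1))\epsilon/\ln N$ on every closed convex set, including $\R^d$ (Theorem~\ref{thm:step}). Both leading constants are optimal (Proposition~\ref{prop:cycle}).
\item $F^\epsilon$ is never geodesically convex when $C_1\epsilon<2$ (Proposition~\ref{prop:nonconvex}). Nevertheless, let $\cC$ be bounded and smooth, let $U$ be smooth, and let $\rho_0$ be a positive Lipschitz density. Then, for steps up to any fixed fraction of the threshold,
\[
F^\epsilon[\rho_n]-\min F^\epsilon+W_2^2(\rho_n,\rho^*)\le Ce^{-2\lambda nh}+C\big(\sqrt\epsilon\ln\tfrac1\epsilon\big)^\alpha\qquad\text{for all }n
\]
(Theorem~\ref{thm:conv}). Here $\lambda$ is the spectral gap of~\eqref{eqn:FP}, and $C,\alpha>0$ do not depend on $\epsilon$, $h$ or $n$. If $\epsilon$ grows by a suitable bounded factor during the run, one can take $\alpha=1$ (Theorem~\ref{thm:grow}).
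\end{enumerate}
The error floor in (2) can be reached in $O(\epsilon^{-1}\ln^2\frac1\epsilon)$ iterations, whereas~\eqref{eqn:old} needs exponentially many to reach time one. We also answer the two questions that close~\cite{XL}. The scheme is first-order accurate in $h$ (Proposition~\ref{prop:order}), and all minimizers of $F^\epsilon$ approach $\rho^*$ at an explicit rate (Corollary~\ref{cor:min}).

\subsection{Brief overview}
The exponential in~\eqref{eqn:old} comes from bounding $1/(\gamma_\epsilon*\rho)$ pointwise. In the Hessian of $F^\epsilon$, however, this function is integrated against $\rho$, and the measure $\rho/(\gamma_\epsilon*\rho)$ has bounded density at scale $\sqrt\epsilon$ for every $\rho$. Only one term of the Hessian escapes this bound: the variance of the neighbors that a particle sees. It is largest for a light particle midway between two heavy clusters, and that configuration fixes both thresholds.

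For convergence we replace convexity by a comparison with the solution of~\eqref{eqn:FP}. The difficulty is that $h$ times the Lipschitz constant is of order one. The remainder in the usual descent inequality is then as large as the energy dissipated, and cannot be treated as a consistency error. We therefore split each step into the smooth Fokker--Planck displacement and a fluctuation. The smooth part costs only $O(h^2)$. The large Lipschitz constant multiplies the fluctuation alone, where the dissipation absorbs it. The projection costs nothing, because the Fokker--Planck velocity is tangent to $\partial\cC$.

\subsection{Related works}
The functional~\eqref{eqn:F} belongs to the blob method of Carrillo, Craig and Patacchini~\cite{CCP}, who proved its $\Gamma$-convergence. Continuous-time limits to linear diffusion were obtained for related regularizations in~\cite{CESW,CJT}. Agazzi, Bruno, Pasqualotto and Rigollet~\cite{ABPR} proved a sharp uniform-in-time rate for a non-gradient flow with a Bessel kernel on closed manifolds. These limits involve neither an explicit time step nor a projection.

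On the discrete side, implicit particle schemes are analyzed in~\cite{DGW}. Craig and Murphy~\cite{CM} bound the error of explicit schemes at fixed bandwidth in terms of a Lipschitz constant of the particle system. Huix, Korba, Durmus and Moulines~\cite{HKDM} prove a descent lemma for a different mollified KL divergence, for finitely many atoms and under a moment bound along the trajectory. We know of no earlier sharp step restriction for~\eqref{eqn:PGD}.

Several of our tools have precedents. Lemma~\ref{lem:cover} is a Gaussian version of a covering argument of Karper, Mellet and Trivisa~\cite{KMT}, and bounds of this kind are used for Gaussian attention in~\cite{Att}. Local variances, and their $\ln N$ bound, appear in the Lipschitz estimates for self-attention in~\cite{CAP,KPM}. Descent inequalities with an additive defect are the inexact oracles of~\cite{DGN}. Section~\ref{sec:conv} is a discrete-time instance of the modulated energy method; see~\cite{Oel,Ser} and, for mollified nonlinear pressures,~\cite{GSW}. The lifting of~\eqref{eqn:PGD} to a Hilbert space is taken from~\cite{XL}.

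\section{Basics and notations}

\subsection{The lifted scheme}
The following assumption is in force throughout.

\begin{assumption}\label{asp:basic}
$\cC\subset\R^d$ is closed and convex, with nonempty interior and diameter $D\le\infty$. The gradient $\nabla U$ is $C_1$-Lipschitz on $\cC$.
\end{assumption}

\begin{itemize}
\item[--]\textbf{Measures.} We write $F^\epsilon_\opt=\inf_{\mathcal P_2(\cC)}F^\epsilon$. To a probability measure $\rho$ we attach
\[
g=\gamma_\epsilon*\rho\,,\qquad\sigma=\rho/g\,,\qquad\pi(dx,dy)=\gamma_\epsilon(x-y)\,\sigma(dx)\rho(dy)\,.
\]
Thus $\pi$ is a probability measure with first marginal $\rho$.
\item[--]\textbf{Gradient.} The vector field in~\eqref{eqn:PGD} is
\begin{equation}\label{eqn:grad}
\nabla\tfrac{\delta F^\epsilon}{\delta\rho}\big|_\rho(x)=\nabla U(x)+\int\nabla\gamma_\epsilon(x-y)\Big(\frac1{g(x)}+\frac1{g(y)}\Big)d\rho(y)\,.
\end{equation}
\item[--]\textbf{Lifting.} Given a probability measure $\nu$, the norm and inner product of $L^2(\nu;\R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $X$ in this space we put $H^\epsilon(X)=H^\epsilon[X_\#\nu]$. We write $G[X]=\nabla U(X)+G_H[X]$ for the field~\eqref{eqn:grad} of $\rho=X_\#\nu$, composed with $X$.
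\end{itemize}
Exchanging $x$ and $y$ in the term with $1/g(y)$ gives, for Lipschitz $b$,
\begin{equation}\label{eqn:weak}
\langle G_H[X],b\circ X\rangle=-\frac1\epsilon\iint(x-y)\cdot(b(x)-b(y))\,d\pi\,.
\end{equation}

To lift~\eqref{eqn:PGD}, take $\nu=\rho_0$, $X_0=\Id$ and $X_{n+1}=\proj_\cC(X_n-hG[X_n])$. Then $\rho_n=(X_n)_\#\nu$. Set
\begin{equation}\label{eqn:normal}
V_n=X_{n+1}-X_n\,,\qquad Z_n=-G[X_n]-V_n/h\,.
\end{equation}
Pointwise, $Z_n$ lies in the outward normal cone of $\cC$ at $X_{n+1}$. In particular $\langle Z_n,V_n\rangle\ge0$.

\subsection{A covering estimate}

\begin{lemma}\label{lem:cover}
There is $C=C(d)$ such that, for every probability measure $\rho$, every $y\in\R^d$ and every $s>0$,
\[
\sigma\big(\mathcal B(y;s\sqrt\epsilon)\big)\le C\epsilon^{d/2}(1+s)^d\,,\qquad\epsilon^{-d/2}\int e^{-|x-y|/(2\sqrt\epsilon)}\,d\sigma(x)\le C\,.
\]
\end{lemma}

\begin{proof}
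On a cube $Q$ of side $\sqrt\epsilon$ we have $g\ge(2\pi e\epsilon)^{-d/2}\rho(Q)$, so $\sigma(Q)\le(2\pi e\epsilon)^{d/2}$. The ball is covered by at most $(1+2s)^d$ such cubes. Summing over shells of width $\sqrt\epsilon$ gives the second bound.
\end{proof}

We use two consequences repeatedly. The convolution of $\sigma$ with $\gamma_{c\epsilon}$ times a polynomial in $x/\sqrt\epsilon$ is bounded, uniformly in $\rho$ and $\epsilon$. So is each moment of $|x-y|/\sqrt\epsilon$ under $\pi$.

\section{Breakdowns and counter-examples}

Two explicit examples show what a convergence theorem can and cannot assert.

\subsection{Example 1: Loss of convexity when an atom splits}

\begin{proposition}\label{prop:nonconvex}
If $C_1\epsilon<2$, then $F^\epsilon$ is not geodesically convex on $\mathcal P_2(\cC)$.
\end{proposition}

\begin{proof}
Let $x_0$ be an interior point and $\mathbf e$ a unit vector. For small $s\ge0$, the measures $\mu_s=\frac12(\delta_{x_0-s\mathbf e}+\delta_{x_0+s\mathbf e})$ form the only geodesic between their endpoints. The function $f(s)=F^\epsilon[\mu_s]-F^\epsilon[\mu_0]$ satisfies $f(0)=f'(0)=0$ and
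\[
f(s)\le\frac{C_1s^2}2+\ln\frac{1+e^{-2s^2/\epsilon}}2=\Big(\frac{C_1}2-\frac1\epsilon\Big)s^2+O(s^4)\,.
\]
It is negative for small $s>0$, so it is not convex.
\end{proof}

The convex cases of~\cite[Theorem 4.5]{XL} therefore do not occur for small $\epsilon$. Note also that the Dirac mass at a minimizer of $U$ is a fixed point of~\eqref{eqn:PGD}. Convergence towards $\rho^*$ thus requires some condition on $\rho_0$.

\subsection{Example 2: Loss of convergence caused by a light particle}

\begin{proposition}\label{prop:cycle}
Let $U$ be constant and $D=2R\sqrt\epsilon$ with $4\le R<\infty$. Suppose that
\[
h\ge\frac{2\epsilon}{(R-1)^2}\,,\qquad0<m\le R^{-1}e^{-R^2/2}\,.
\]
Then there is $\rho_0$, made of three atoms of masses $\frac{1-m}2,m,\frac{1-m}2$, such that
\[
\rho_{n+2}=\rho_n\quad\text{and}\quad W_2^2(\rho_n,\rho_{n+1})\ge4m\epsilon R^{-4}\qquad\text{for all }n\,.
\]
\end{proposition}

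\begin{proof}
By scaling and translation, assume that $\epsilon=1$ and that $\pm R\mathbf e$ are the endpoints of a diameter. We identify the line through them with $\R$. Put $a=\frac{1-m}2$ and $\mu_x=a\delta_{-R}+m\delta_x+a\delta_R$ for $|x|\le R$. By~\eqref{eqn:grad}, the velocity at $\pm R$ is a nonnegative multiple of $\pm\mathbf e$. This is an outward normal direction, because $\cC\subset\overline{\mathcal B}(\mp R\mathbf e;2R)$. The heavy atoms therefore stay in place.

The normalization of the kernel cancels in~\eqref{eqn:grad}, so we use $k(x)=e^{-x^2/2}$ and $g=k*\mu_x$. The gradient at the light atom is the continuous odd function
\[
v(x)=a(R-x)k(R-x)\Big(\frac1{g(x)}+\frac1{g(R)}\Big)-a(R+x)k(R+x)\Big(\frac1{g(x)}+\frac1{g(-R)}\Big).
\]
We have $g(x)-m=(1-m)e^{-(R^2+x^2)/2}\cosh(Rx)$ and $g(-R)\ge a$. Hence, for $0\le x\le R$,
\[
v(x)\ge\Big(1-\frac m{g(x)}\Big)\big(R\tanh(Rx)-x\big)-Re^{-R^2/2}\,.
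\]
Let $x_0=R^{-2}$. Since $e^{-R^2/2}\le\frac12R^{-3}$, we get
\[
g(x_0)-m\ge e^{-R^2/2}(1-R^{-4})(1+\tfrac12R^{-2})\ge Rm\,.
\]
Using $\tanh s\ge s-s^3/3$, we conclude that
\[
v(x_0)\ge\Big(1-\frac1R\Big)\Big(1-\frac4{3R^2}\Big)-\frac1{2R^2}\ge1-\frac1R-\frac2{R^2}>\Big(1-\frac1R\Big)^2.
\]
Thus $hv(x_0)>2x_0$, while $v(R)<0$. So $hv(x_*)=2x_*$ for some $x_*\in(x_0,R)$, and PGD exchanges $\mu_{x_*}$ and $\mu_{-x_*}$. The monotone coupling is optimal on a line, which gives $W_2^2(\mu_{x_*},\mu_{-x_*})=4mx_*^2$.
\end{proof}

\section{The sharp step size}

Example 2 turns out to be the worst case.

\subsection{Smoothness of the regularized KL divergence}
In the next lemma, $R$ is the effective range of the interaction in units of $\sqrt\epsilon$.

\begin{lemma}\label{lem:smooth}
There is $K=K(d)\ge1$ with the following properties. Let $\nu$ be a probability measure, $X,V\in L^2(\nu;\R^d)$ and $R\ge1$, and put
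\[
\Delta=H^\epsilon(X+V)-H^\epsilon(X)-\langle G_H[X],V\rangle\,.
\]
\begin{enumerate}
\item[(i)] $\Delta\ge-\frac{K^2}{2\epsilon}\|V\|^2$. If $V=b\circ X$, then also $\Delta\ge-K^2\Lip(b)^2$.
\item[(ii)] $\Delta\le\frac{(R+K)^2}{2\epsilon}\|V\|^2+KR^{d+2}e^{-R^2/2}$.
\item[(iii)] Suppose that $X$ and $X+V$ take values in a convex set of diameter at most $2R\sqrt\epsilon$, or that $\nu$ consists of atoms of mass at least $e^{-R^2/2}$. Then the last term in \textup{(ii)} can be omitted, and
\[
\|G_H[X+V]-G_H[X]\|\le\epsilon^{-1}(R+K)^2\|V\|\,.
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:smooth}. Part (iii) is a Hessian computation. For part (ii) we compare $H^\epsilon$ with a globally smooth functional whose kernel has exponential tails beyond distance $R\sqrt\epsilon$.

\subsection{Projected gradient descent for $F^\epsilon$}
For $R\ge1$, consider the two conditions
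\begin{enumerate}
\item[(a)] $D\le2R\sqrt\epsilon$;
\item[(b)] $\rho_0$ consists of atoms of mass at least $e^{-R^2/2}$,
\end{enumerate}
and define
\begin{equation}\label{eqn:LR}
L_R=C_1+\frac{(R+K)^2}\epsilon\,,\qquad
\omega_R=\begin{cases}0&\text{if (a) or (b) holds},\\KR^{d+2}e^{-R^2/2}&\text{otherwise}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:step}
Under Assumption~\ref{asp:basic}, let $\rho_0\in\mathcal P_2(\cC)$, $R\ge1$ and $0<h<2/L_R$. Then the iterates~\eqref{eqn:PGD} satisfy
\begin{equation}\label{eqn:descent}
F^\epsilon[\rho_{n+1}]+\Big(\frac1h-\frac{L_R}2\Big)W_2^2(\rho_n,\rho_{n+1})\le F^\epsilon[\rho_n]+\omega_R
\end{equation}
and
\begin{equation}\label{eqn:stationary}
\min_{0\le k<n}W_2^2(\rho_k,\rho_{k+1})\le\frac{2h}{2-hL_R}\Big(\frac{F^\epsilon[\rho_0]-F^\epsilon_\opt}n+\omega_R\Big)\,.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:smooth} and Taylor's formula for $U$ give
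\[
F^\epsilon[\rho_{n+1}]\le F^\epsilon[\rho_n]+\langle G[X_n],V_n\rangle+\tfrac12L_R\|V_n\|^2+\omega_R\,.
\]
By~\eqref{eqn:normal}, $\langle G[X_n],V_n\rangle\le-\|V_n\|^2/h$. Since $W_2(\rho_n,\rho_{n+1})\le\|V_n\|$, this proves~\eqref{eqn:descent}. Summation gives~\eqref{eqn:stationary}.
\end{proof}

\begin{remark}[Sharpness]
Proposition~\ref{prop:cycle} matches the theorem in each of its three cases. The lower bounds on the step are worst-case statements, attained for constant $U$.
\begin{itemize}
\item \emph{Bounded domains.} Take $R=D/(2\sqrt\epsilon)$. As $\epsilon\to0$, both $2/L_R$ and $2\epsilon/(R-1)^2$ equal $(8+o(1))\epsilon^2/D^2$. Moreover, along the cycle $\|G_H[X_1]-G_H[X_0]\|\ge\frac2h\|X_1-X_0\|$. So for \emph{every} $U$, and atomless $\nu$, the Lipschitz constant of $G$ on $L^2(\nu;\cC)$ lies between $(R-1)^2/\epsilon-C_1$ and $L_R$. The constant estimated in~\eqref{eqn:old} is therefore $(1+o(1))D^2/(4\epsilon^2)$.
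\item \emph{Particles.} For $N$ particles of equal mass, take $R=\sqrt{2\ln N}$. Then $2/L_R=(1+o(1))\epsilon/\ln N$ as $N\to\infty$, uniformly in $\cC$ and in $\epsilon\le1$. For odd $N$, Proposition~\ref{prop:cycle} with $m=1/N$ and $Re^{R^2/2}=N$ gives an $N$-particle cycle with $h=(1+o(1))\epsilon/\ln N$.
\item \emph{General measures.} Let $U$ be constant and $h/\epsilon\to0$. The choice $R=\sqrt{2\epsilon/h}-K-1$ gives $\inf_nW_2^2(\rho_n,\rho_{n+1})\le\epsilon e^{-(1+o(1))\epsilon/h}$, uniformly over bounded $\cC$. The cycle with $R=\sqrt{2\epsilon/h}+1$ attains this exponent.
\end{itemize}
\end{remark}

\subsection{Accuracy in time}
Let $\cC$ be bounded. Then $G$ is Lipschitz on $L^2(\nu;\cC)$. By~\cite[Chapter III]{Bre}, there is a unique Lipschitz curve $X(t)$ in this set, starting at $X_0$, such that $-\dot X-G[X]$ lies in the normal cone at $X$ for a.e.\ $t$. Its law $\rho^\epsilon(t)$ is the gradient flow of $F^\epsilon$ on $\cC$. A classical argument for monotone evolutions~\cite{BS,NSV} shows that the projection does not reduce the order of the scheme.

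\begin{proposition}\label{prop:order}
For bounded $\cC$ and every $T>0$, we have $W_2(\rho_n,\rho^\epsilon(nh))\le Ch$ whenever $nh\le T$. The constant depends only on $\cC$, $U$, $\epsilon$ and $T$.
\end{proposition}

\begin{proof}
Let $L=\Lip(G)$ and $\Gamma=\sup\|G\|$, so that $\|V_n\|\le h\Gamma$. Let $\bar X$ be the piecewise linear interpolant of the $X_n$, and $y=\|\bar X-X\|$. For a.e.\ $t\in(nh,(n+1)h)$, the two normal cone conditions give
\[
\tfrac12(y^2)'\le Ly(y+h\Gamma)+\langle Z_n,X_{n+1}-\bar X\rangle\le Ly(y+h\Gamma)+\langle Z_n,V_n\rangle\,.
\]
For $n\ge1$ we have $\langle Z_{n-1},V_n\rangle\le0$. Hence~\eqref{eqn:normal} yields
\[
h\langle Z_n,V_n\rangle\le h\langle Z_n-Z_{n-1},V_n\rangle\le L\Gamma^2h^3+\tfrac12\big(\|V_{n-1}\|^2-\|V_n\|^2\big)\,.
\]
Also $h\langle Z_0,V_0\rangle\le h^2\Gamma^2$. Thus $\sum_{nh\le T}h\langle Z_n,V_n\rangle\le Ch^2$, and Gronwall's lemma gives $y\le Ch$.
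\end{proof}

\section{Convergence without convexity}\label{sec:conv}

We now compare the iterates with~\eqref{eqn:FP} itself, with constants independent of $\epsilon$.

\begin{assumption}\label{asp:smooth}
$\cC$ is bounded with $C^\infty$ boundary, $U\in C^\infty(\cC)$ and $\int_\cC e^{-U}=1$. The function $p_0$ is a Lipschitz probability density on $\cC$ with $\min p_0>0$.
\end{assumption}

Let $p_t$ solve~\eqref{eqn:FP}, and put $\phi_t=\ln(p_t/\rho^*)$. Then $\nabla\phi_t$ is tangent to $\partial\cC$ for $t>0$, and
\begin{equation}\label{eqn:phi}
\partial_t\phi=\Delta\phi+|\nabla\phi|^2-\nabla U\cdot\nabla\phi\,.
\end{equation}
Let $\lambda>0$ be the first nonzero Neumann eigenvalue of $-\Delta+\nabla U\cdot\nabla$. Standard parabolic estimates, recalled in Appendix~\ref{app:FP}, show that $p_t$ is bounded above and below uniformly in $t$, and that for $1\le i+2j\le4$
\begin{equation}\label{eqn:parabolic}
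\|\nabla^i\partial_t^j\phi_t\|_\infty\le C\min(t,1)^{(1-i-2j)/2}e^{-\lambda t}\,,\qquad\KL[p_t|\rho^*]\le Ce^{-2\lambda t}\,.
\end{equation}
In this section $\epsilon$ is small, $r=\sqrt\epsilon\ln(1/\epsilon)$, and matrices carry the operator norm.

\subsection{The modulated energy}
Let $p$ be a positive Lipschitz probability density on $\cC$. For $\rho\in\mathcal P(\cC)$, define
\[
\cE=\cE^\epsilon(\rho|p)=H^\epsilon[\rho]-\int\ln p\,d\rho+C_*r\,.
\]
The last term compensates for a boundary layer. In the next two lemmas, $C_*$ and $C$ depend only on $\cC$ and on upper bounds for $p$, $1/p$ and $\Lip(p)$. We use the same constants for $\rho^*$ and all $p_t$.

\begin{lemma}\label{lem:coercive}
$C_*$ can be chosen so that $\cE\ge r$ and $W_2^2(\rho,p)\le C\cE$ for all $\rho\in\mathcal P(\cC)$.
\end{lemma}

The second lemma concerns the defect in integration by parts,
\[
\cQ_\rho[b]=\frac1\epsilon\iint(x-y)\cdot(b(x)-b(y))\,d\pi-\int\nabla\cdot b\,d\rho\,.
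\]

\begin{lemma}\label{lem:comm}
For every $\rho\in\mathcal P(\cC)$ there is a number $J$ with $0\le J\le C\cE\ln(2+1/\cE)$ such that, for all $b\in C^2(\cC;\R^d)$,
\[
|\cQ_\rho[b]|\le\|\nabla b\|_\infty(J+C\cE)+C\sqrt\epsilon\,\|\nabla^2b\|_\infty\,.
\]
Moreover, $\cQ_\rho[\Id]\le-J+C\cE$.
\end{lemma}

Both proofs are in Appendix~\ref{app:energy}. The first lemma already locates the minimizers.

\begin{corollary}\label{cor:min}
$F^\epsilon$ attains its infimum, $-C_*r\le F^\epsilon_\opt\le0$, and
\[
W_2^2(\rho,\rho^*)\le C\big(F^\epsilon[\rho]-F^\epsilon_\opt+r\big)\qquad\text{for all }\rho\in\mathcal P(\cC)\,.
\]
In particular, every minimizer $\rho_\opt$ satisfies $W_2^2(\rho_\opt,\rho^*)\le C\sqrt\epsilon\ln(1/\epsilon)$.
\end{corollary}

\begin{proof}
$F^\epsilon$ is weakly continuous on the compact set $\mathcal P(\cC)$. Jensen's inequality gives $F^\epsilon[\rho^*]\le\ln\int_\cC\gamma_\epsilon*\rho^*\le0$. Now apply Lemma~\ref{lem:coercive} to $\cE^\epsilon(\rho|\rho^*)=F^\epsilon[\rho]+C_*r$.
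\end{proof}

\subsection{Convergence of the iterates}
The initial measure $\rho_0$ may be $p_0$ itself or a particle approximation of it. We collect the sources of error in
\[
\eta_n=\Big(\int\ln\frac{\gamma_\epsilon*\rho_0}{p_0}\,d\rho_0\Big)_++\sqrt\epsilon\ln\frac1\epsilon+n\omega_R\,.
\]
The first term vanishes if $\rho_0=p_0$, by Jensen's inequality. The last vanishes under (a) or (b), and the following bounds are then uniform in $n$.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{asp:smooth} hold and let $\theta\in(0,1]$. There are $\bar\epsilon,C>0$ and $\alpha\in(0,1]$, depending only on $\cC,U,p_0,\theta$, with the following property. Let $\epsilon\le\bar\epsilon$, $\rho_0\in\mathcal P(\cC)$, $R\ge1$ and $0<h\le(2-\theta)/L_R$. Whenever $\eta_n\le1$, the iterates~\eqref{eqn:PGD} satisfy
\begin{equation}\label{eqn:track}
W_2^2(\rho_n,p_{nh})\le C\eta_n^\alpha
\end{equation}
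and, for every minimizer $\rho_\opt$ of $F^\epsilon$,
\begin{equation}\label{eqn:linear}
F^\epsilon[\rho_n]-F^\epsilon_\opt+W_2^2(\rho_n,\rho_\opt)+W_2^2(\rho_n,\rho^*)\le C\big(e^{-2\lambda nh}+\eta_n^\alpha\big)\,.
\end{equation}
\end{theorem}

\begin{proof}
Since $R,K\ge1$, we have $h\le\epsilon/2$. We shift time to avoid the initial singularity in~\eqref{eqn:parabolic}, and put
\[
t_n=\epsilon+nh\,,\qquad\cE_n=\cE^\epsilon(\rho_n|p_{t_n})=F^\epsilon[\rho_n]-\int\phi_{t_n}\,d\rho_n+C_*r\,.
\]
The decreasing weights $\beta_k(t)=t^{-k/2}(1+t)^{-1}$ satisfy
\begin{equation}\label{eqn:sums}
\sum_{n\ge0}h\beta_1(t_n)\le4\,,\qquad\sum_{n\ge0}h\beta_2(t_n)\le C\ln\frac1\epsilon\,.
\end{equation}
By~\eqref{eqn:parabolic}, $\|\nabla^2\phi_t\|_\infty\le M_0\beta_1(t)$ for some $M_0=M_0(\cC,U,p_0)$. Also $\|\phi_{t+\epsilon}-\phi_t\|_\infty\le C\sqrt\epsilon$ for all $t\ge0$, so $\cE_0\le C\eta_0$.

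\smallskip\noindent\textbf{Step 1: Splitting one iteration.}
In Steps 1 and 2 we abbreviate $\beta_k=\beta_k(t_n)$, and write
\[
V=V_n\,,\qquad b=\nabla\phi_{t_{n+1}}\,,\qquad B=b\circ X_{n+1}\,,\qquad P=V+hB\,.
\]
Thus $P$ is the deviation from the Fokker--Planck displacement. We pass through the point $Y=X_n+P=X_{n+1}+hB$. Lemma~\ref{lem:smooth}(i) at $X_{n+1}$ gives
\[
H^\epsilon(X_{n+1})\le H^\epsilon(Y)-h\langle G_H[X_{n+1}],B\rangle+Ch^2\beta_2\,.
\]
Parts (ii) and (iii) at $X_n$ give
\[
H^\epsilon(Y)\le H^\epsilon(X_n)+\langle G_H[X_n],P\rangle+\tfrac12L'\|P\|^2+\omega_R\,,\qquad L'=(1+C\sqrt\epsilon)L_R\,.
\]
In case (a) we have used part (iii) with $R+C\sqrt\epsilon$, since $Y$ lies within distance $Ch$ of $\cC$. For the potential, Taylor's formula gives
\[
\int U\,d(\rho_{n+1}-\rho_n)\le\langle\nabla U(X_n),P\rangle-h\langle\nabla U(X_{n+1}),B\rangle+C\|P\|^2+Ch^2\beta_2\,.
\]

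Since $b$ is tangent to $\partial\cC$, we have $\langle Z_n,B\rangle=0$. Hence, by~\eqref{eqn:normal},
\[
\langle G[X_n],P\rangle\le-\frac1h\langle V,P\rangle=-\frac1h\|P\|^2+\langle B,V\rangle+h\|B\|^2\,.
\]
By~\eqref{eqn:weak} and~\eqref{eqn:phi},
\[
\|B\|^2-\langle G[X_{n+1}],B\rangle=\int\partial_t\phi_{t_{n+1}}\,d\rho_{n+1}+\cQ_{\rho_{n+1}}[b]\,.
\]
Combining these five relations, we obtain
\begin{equation}\label{eqn:onestep}
\begin{aligned}
F^\epsilon[\rho_{n+1}]-F^\epsilon[\rho_n]\le{}&\langle B,V\rangle+h\int\partial_t\phi_{t_{n+1}}\,d\rho_{n+1}+h\cQ_{\rho_{n+1}}[b]\\
&-\Big(\frac1h-\frac{L'}2-C\Big)\|P\|^2+Ch^2\beta_2+\omega_R\,.
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Step 2: The modulated inequality.}
The first two terms on the right of~\eqref{eqn:onestep} form the first-order expansion of $\int\phi_{t_{n+1}}d\rho_{n+1}-\int\phi_{t_n}d\rho_n$ about $(t_{n+1},X_{n+1})$. On $[t_n,t_{n+1}]\times\cC$, estimate~\eqref{eqn:parabolic} gives
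\[
|\nabla^2\phi|\le C\min(\epsilon^{-1/2},\beta_2)\,,\qquad|\nabla\partial_t\phi|\le C\beta_2\,,\qquad|\partial_t^2\phi|\le C\epsilon^{-1/2}\beta_2\,.
\]
We also have $\|V\|\le\|P\|+Ch$, $h\le\epsilon$ and $h\beta_2\le1$. The remainder of the expansion is therefore at most
\[
C\big(\epsilon^{-1/2}\|P\|^2+h\beta_2\|P\|+h^2\epsilon^{-1/2}\beta_2\big)\le C\epsilon^{-1/2}\|P\|^2+Ch\sqrt\epsilon\,\beta_2\,.
\]
The total coefficient of $\|P\|^2$ is then at most $-h^{-1}(\theta/2-C\sqrt\epsilon)$, which is negative for small $\epsilon$. Apply Lemma~\ref{lem:comm} to $(\rho_{n+1},p_{t_{n+1}})$, and call its number $J_{n+1}$. We arrive at
\begin{equation}\label{eqn:recursion}
\cE_{n+1}\le\cE_n+M_0h\beta_1(t_n)\big(J_{n+1}+C\cE_{n+1}\big)+s_n\,,
\end{equation}
where $s_n=Ch\sqrt\epsilon\,\beta_2(t_n)+\omega_R$. By~\eqref{eqn:sums}, $\cE_0+\sum_{k<n}s_k\le C\eta_n$.

\smallskip\noindent\textbf{Step 3: Summation.}
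The function $\Psi(y)=y\ln(2+1/y)$ is increasing, and $\Psi(2y)\le2\Psi(y)$. Inequality~\eqref{eqn:recursion} implies
\[
\cE_{k+1}\le\cE_k+a_k\Psi(\cE_{k+1})+s_k\,,\qquad a_k=Ch\beta_1(t_k)\le C\sqrt\epsilon\,,
\]
and $\sum_ka_k\le A$ for a constant $A$. Fix $n$, and define
\[
y_0=\cE_0+\sum_{k<n}s_k\,,\qquad y_{k+1}=y_k+a_k\Psi(\cE_{k+1})\,.
\]
Then $r\le\cE_k\le y_k$ for $k\le n$. For small $\epsilon$ we have $a_k\ln(2+1/r)\le\frac12$, so $y_{k+1}\le2y_k$ for $k<n$. It follows that $y_{k+1}-y_k\le2a_k\Psi(y_k)$, and hence
\[
\int_{y_0}^{y_n}\frac{dy}{\Psi(y)}\le2A\,.
\]
Put $\alpha=e^{-4A}$. Since $\Psi(y)\le2y\ln(1/y)$ on $(0,\frac12]$, we get $y_n\le y_0^\alpha$ if $y_0^\alpha\le\frac12$. Otherwise $\Psi(y)\le Cy$ on $[y_0,\infty)$, and $y_n\le Cy_0$. In both cases $\cE_n\le C\eta_n^\alpha$.

\smallskip\noindent\textbf{Step 4: Conclusion.}
Lemma~\ref{lem:coercive} gives $W_2^2(\rho_n,p_{t_n})\le C\cE_n$. The velocity $-\nabla\phi_t$ of $p_t$ is bounded, so $W_2(p_{t_n},p_{nh})\le C\epsilon$. This proves~\eqref{eqn:track}. Next,
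\[
F^\epsilon[\rho_n]\le\cE_n+\KL[p_{t_n}|\rho^*]+\|\nabla\phi_{t_n}\|_\infty W_2(\rho_n,p_{t_n})\le C\big(\cE_n+e^{-2\lambda nh}\big)\,.
\]
Corollary~\ref{cor:min} now gives~\eqref{eqn:linear}.
\end{proof}

\begin{remark}
We record two applications.
\begin{itemize}
\item \emph{Iteration count.} Take $\rho_0=p_0$, $R^2=4\ln(1/\epsilon)$ and $h=1/L_R$. Then $\omega_R\le KR^{d+2}\epsilon^2$. For $n=\lceil\ln(1/\epsilon)/(4\lambda h)\rceil=O(\epsilon^{-1}\ln^2\frac1\epsilon)$, we have $\eta_n\le Cr$, and the right side of~\eqref{eqn:linear} is at most $Cr^\alpha$.
\item \emph{The fully discrete scheme.} Let $\rho_0$ be the empirical measure of $N\ge2$ independent samples from $p_0$, and take $R=\sqrt{2\ln N}$. The integral in $\eta_n$ is at least $-C_*r$. By Jensen's inequality, its mean is at most $\ln(1+|\cC|\gamma_\epsilon(0)/N)$. Since $W_2\le D$ in any case,
\[
\E\sup_{n\ge0}W_2^2(\rho_n,p_{nh})\le C\Big(\sqrt\epsilon\ln\frac1\epsilon+\frac1{N\epsilon^{d/2}}\Big)^\alpha.
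\]
\end{itemize}
\end{remark}

\subsection{A slowly increasing bandwidth}
The loss in the exponent comes only from the term $J$ in~\eqref{eqn:recursion}. Increasing $\epsilon$ produces the same term with the opposite sign. This is analogous to shrinking the radius of analyticity in Cauchy--Kovalevskaya arguments.

\begin{theorem}\label{thm:grow}
In the setting of Theorem~\ref{thm:conv}, fix $M\ge2M_0$. Compute $\rho_{n+1}$ from $\rho_n$ using $F^{\epsilon_n}$, where
\[
\epsilon_0=\epsilon\,,\qquad\epsilon_{n+1}=e^{\kappa_n}\epsilon_n\,,\qquad\kappa_n=\frac{Mh}{\sqrt{t_n}\,(1+t_n)}\,,\qquad t_n=\epsilon+nh\,.
\]
Then $\epsilon\le\epsilon_n\le e^{4M}\epsilon$. Estimates~\eqref{eqn:track} and~\eqref{eqn:linear} hold with $\alpha=1$ and with $F^{\epsilon_n}$ in place of $F^\epsilon$. The constants $\bar\epsilon$ and $C$ now depend on $M$ as well.
\end{theorem}

\begin{proof}
The bound on $\epsilon_n$ follows from~\eqref{eqn:sums}. Let $\cE_n=\cE^{\epsilon_n}(\rho_n|p_{t_n})$ and $\cE_n'=\cE^{\epsilon_n}(\rho_{n+1}|p_{t_{n+1}})$. Let $J_n'$ be the number that Lemma~\ref{lem:comm} attaches to the latter. Increasing the bandwidth decreases $L_R$ and preserves (a) and (b). Steps 1 and 2 above therefore give
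\[
\cE_n'\le\cE_n+\tfrac12\kappa_n(J_n'+C\cE_n')+s_n\,.
\]
As $\kappa_n\le M\sqrt\epsilon$ and $J_n'\le C\cE_n'\ln(1/\epsilon)$, this implies $\cE_n'\le2(\cE_n+s_n)$.

Now fix $\rho$ and differentiate $H^\epsilon[\rho]$ in $\tau=\ln\epsilon$. By Lemma~\ref{lem:cover},
\[
\partial_\tau H^\epsilon[\rho]=\tfrac12\cQ_\rho[\Id]\,,\qquad\partial_\tau^2H^\epsilon[\rho]\le\iint\frac{|x-y|^4}{4\epsilon^2}\,d\pi\le C\,.
\]
Passing from $\epsilon_n$ to $\epsilon_{n+1}$ increases $C_*r$ by at most $C\kappa_n\cE_n'$, and $\kappa_n^2\le C\kappa_n\cE_n'$. The last assertion of Lemma~\ref{lem:comm} thus yields
\[
\cE_{n+1}\le\cE_n'-\tfrac12\kappa_nJ_n'+C\kappa_n\cE_n'\le(1+C\kappa_n)(\cE_n+s_n)\,.
\]
Since $\sum\kappa_n\le4M$, we get $\cE_n\le C\eta_n$. Step 4 is unchanged.
\end{proof}

\section{Conclusion and Future Work}

The admissible step of projected forward Euler for the regularized KL divergence is polynomial in $\epsilon$, and we have found its leading constant. Below this threshold, and without convexity, the scheme follows the Fokker--Planck flow and solves the original KL problem up to a power of $\epsilon$. Two limitations remain.
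\begin{enumerate}
\item \textbf{The exponent at fixed bandwidth.} Our $\alpha$ depends on the data. We do not know whether Theorem~\ref{thm:conv} holds with $\alpha=1$, and we do not claim that the $W_2$ rates in $\epsilon$ are optimal.
\item \textbf{Dimension.} The constant $K$ grows with $d$, whereas~\eqref{eqn:old} is dimension-free. The sharp step when $d$ grows with $1/\epsilon$ or $N$ is open.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

By scaling we take $\epsilon=1$. For $\ell\in[1,\infty]$, let $\Theta_\ell$ be the Huber function: it equals $|x|^2/2$ for $|x|\le\ell$, and $\ell|x|-\ell^2/2$ otherwise. It is convex and $C^{1,1}$, with $|\nabla\Theta_\ell(x)|\le\min(\ell,|x|)$. The kernel $k_\ell=e^{-\Theta_\ell}$ satisfies $k_\infty\le k_\ell\le e^{1/2-|x|}$. With $\rho=X_\#\nu$, put
\[
f_\ell(X)=\int\ln(k_\ell*\rho)\,d\rho\,.
\]
Then $f_\infty$ and $H^1$ differ by a constant.

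Unprimed functions are evaluated at $z$ and primed ones at $z'$. We write $\xi=X-X'$ and $v=V-V'$. The symbol $\E$ denotes integration in $z$ against $\nu$. For fixed $z$, the symbols $\E_w$, $\Var_w$ and $\Cov_w$ refer to the probability measure
\[
w(dz')=k_\ell(\xi)\,\nu(dz')\big/(k_\ell*\rho)(X)\,.
\]
We integrate in $z$ first, and use $k_\ell*\rho\ge k_\infty*\rho$ and Lemma~\ref{lem:cover}. This gives $K_0=K_0(d)$ such that, for all $X$, $V$ and $\ell$,
\begin{equation}\label{eqn:column}
\E\E_w\big[(1+|\xi|^2)|V'|^2\big]\le K_0^2\|V\|^2\,.
\end{equation}
In particular, $\E\E_w|\xi|^2\le K_0^2$ and $\E\E_w|v|^2\le(1+K_0)^2\|V\|^2$. Hence
\[
\langle G_\ell,V\rangle=-\E\E_w[\nabla\Theta_\ell(\xi)\cdot v]
\]
defines $G_\ell\in L^2(\nu;\R^d)$. By Fubini's theorem, $G_\infty=G_H[X]$. We will take $K\ge K_0+1$.

\smallskip\noindent\textbf{Part (i).}
Take $\ell=\infty$. Jensen's inequality gives
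\[
f_\infty(X+V)-f_\infty(X)=\E\ln\E_we^{-\xi\cdot v-|v|^2/2}\ge\langle G_\infty,V\rangle-\tfrac12\E\E_w|v|^2\,.
\]
So $\Delta\ge-\frac12(1+K_0)^2\|V\|^2$. If $V=b\circ X$, we use $|v|\le\Lip(b)|\xi|$ instead.

\smallskip\noindent\textbf{The second derivative.}
For fixed $z$, let $\Phi(s)=\ln\int k_\ell(\xi+sv)\,d\nu(z')$. The gradient of $k_\ell$ is bounded and Lipschitz, and $v$ is square integrable in $z'$. So $\Phi\in C^{1,1}([0,1])$. From now on $\xi$ and $w$ are computed at $X+sV$. By convexity of $\Theta_\ell$,
\[
\Phi''(s)\le\Var_w(\nabla\Theta_\ell(\xi)\cdot v)\qquad\text{for a.e. }s\,.
\]
Suppose that
\begin{equation}\label{eqn:var}
\Var_w(\nabla\Theta_\ell(\xi)\cdot\mathbf e)\le R^2\qquad\text{for all unit vectors }\mathbf e\text{ and all }s\in[0,1]\,.
\end{equation}
Split $v=V-V'$, and use~\eqref{eqn:var} for the first part and~\eqref{eqn:column} for the second. The triangle inequality gives
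\begin{equation}\label{eqn:hess}
\E\Var_w(\nabla\Theta_\ell(\xi)\cdot v)\le a\|V\|^2\,,\qquad a=(R+K_0)^2\,.
\end{equation}
Taylor's formula for $\Phi$, integrated in $z$, then yields
\begin{equation}\label{eqn:upper}
f_\ell(X+V)\le f_\ell(X)+\langle G_\ell,V\rangle+\tfrac a2\|V\|^2\,.
\end{equation}

\smallskip\noindent\textbf{Part (iii).}
We check~\eqref{eqn:var} for $\ell=\infty$. Under the first hypothesis, $\xi\cdot\mathbf e$ ranges over an interval of length at most $2R$, so its variance is at most $R^2$. Under the second, Jensen's inequality gives
\[
\E_w|\xi|^2\le2\ln\E_we^{|\xi|^2/2}=-2\ln\int k_\infty(\xi)\,d\nu(z')\le-2\ln\nu(\{z\})\le R^2\,.
\]
So~\eqref{eqn:upper} holds. Next, for $P\in L^2(\nu;\R^d)$ and $\tilde v=P-P'$,
\[
\frac d{ds}\langle G_H[X+sV],P\rangle=\E\big[\Cov_w(\xi\cdot v,\xi\cdot\tilde v)-\E_w(v\cdot\tilde v)\big]\,.
\]
With $\xi$ and $w$ frozen, this is a symmetric bilinear form in $(V,P)$. By~\eqref{eqn:column} and~\eqref{eqn:hess}, it is a difference of two nonnegative forms of norm at most $a$. Its norm is therefore at most $a$, which proves the Lipschitz bound.

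\smallskip\noindent\textbf{Part (ii).}
For $\ell=R$, condition~\eqref{eqn:var} always holds, and hence so does~\eqref{eqn:upper}. The kernels $k_R$ and $k_\infty$ agree on $\mathcal B(0;R)$. We use $\ln y\le y-1$ and apply Lemma~\ref{lem:cover} on the shells $R+j\le|x-y|<R+j+1$. Uniformly on $L^2(\nu;\R^d)$, this gives
\[
0\le f_R-f_\infty\le C\iint(k_R-k_\infty)(x-y)\,d\sigma(x)d\rho(y)\le C\sum_{j\ge0}(R+j)^de^{-R^2/2-Rj}\le\delta\,,
\]
where $\delta=CR^de^{-R^2/2}$. Combining part (i), the inequality $f_\infty\le f_R$ and~\eqref{eqn:upper} at the point $X+P$, we find
\[
\langle G_\infty-G_R,P\rangle\le\delta+a\|P\|^2\qquad\text{for all }P\,.
\]
The choice $P=-V/(2a)$ gives $\langle G_R-G_\infty,V\rangle\le2a\delta+\frac12\|V\|^2$. Using $f_\infty\le f_R$ and~\eqref{eqn:upper} once more, we obtain
\[
\Delta\le\tfrac12(a+1)\|V\|^2+(1+2a)\delta\,.
\]
This is (ii), once $K$ is large enough.\qed

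\section{Proofs of Lemmas~\ref{lem:coercive} and~\ref{lem:comm}}\label{app:energy}

We extend $p$ and $\nabla b$ to $\R^d$ by composing with $\proj_\cC$, which preserves their bounds and Lipschitz constants. Let $\psi=\gamma_{\epsilon/2}$, so that $\gamma_\epsilon=\psi*\psi$. Put
\[
u=\psi*\rho\,,\qquad q=\psi*\sigma\,,\qquad\Omega=\{\dist(\cdot,\cC)\le r\}\,,\qquad\zeta=|\sqrt u-\sqrt p|\,\mathbf 1_\Omega\,.
\]
Lemma~\ref{lem:cover} gives $\sigma(\cC)\le C$ and $q+\sqrt\epsilon|\nabla q|\le C$. Moreover $|\Omega\setminus\cC|\le Cr$. Since $u+q\le C\epsilon^{-d/2}e^{-\dist(\cdot,\cC)^2/\epsilon}$ and $r^2/\epsilon=\ln^2(1/\epsilon)$, we also have
\begin{equation}\label{eqn:tail}
\sup_{\Omega^c}u+\int_{\Omega^c}\big(u+\sqrt u+q^2\big)+\int_{|x|>r}\gamma_\epsilon\le C\epsilon\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:coercive}]
For fixed $z$, the mean of $1/g$ under the probability measure $\psi(z-x)\rho(dx)/u(z)$ is $q(z)/u(z)$. By Jensen's inequality, the mean of $\ln g$ is at least $\ln(u(z)/q(z))$. Multiplying by $u(z)$ and integrating gives $H^\epsilon[\rho]\ge\int u\ln(u/q)$. Now $\int uq=\int g\,d\sigma=1$ and $-\ln q\ge(\sqrt q-1)^2+1-q$. Therefore
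\[
H^\epsilon[\rho]\ge\int u\ln u+\int u(\sqrt q-1)^2\,.
\]
Without its last term, this inequality appears in~\cite{CCP}.

Next, $\int\ln p\,d\rho\le\int u\ln p+C\sqrt\epsilon$, and
\[
u\ln(u/p)\ge2u-2\sqrt{up}=(\sqrt u-\sqrt p)^2+u-p\,.
\]
Integrate over $\Omega$ and $\Omega^c$ separately, using $\int_\Omega p\le1+Cr$ and~\eqref{eqn:tail}. For $C_*$ large, we get
\[
\cE\ge r+\int\zeta^2+\int u(\sqrt q-1)^2\,.
\]
Since $q$ is bounded and $1/C\le p\le2u+2\zeta^2$ on $\Omega$, it follows that
\begin{equation}\label{eqn:L2}
\int\zeta^2+\int_\Omega(q-1)^2\le C\cE\,.
\end{equation}

For the Wasserstein bound, let $\bar u=\min(u,4p)\mathbf 1_\cC$ and $m=1-\int\bar u$. We have $u\le4\zeta^2$ on $\cC\cap\{u>4p\}$, and $u\le2\zeta^2+2p$ on $\Omega\setminus\cC$. Hence $m\le C\cE$. Also $|\bar u-p|\le C\zeta$ on $\cC$. So the probability density $\mu=\bar u+mp$ on $\cC$ satisfies $\|\mu-p\|_{L^2(\cC)}^2\le C\cE$. Peyre's inequality~\cite{Pey} states that
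\[
W_2(\mu,p)\le2\sup\Big\{\int_\cC f\,(\mu-p):\ \int_\cC|\nabla f|^2p\le1\Big\}\,.
\]
With the Poincar\'e inequality on $\cC$, it gives $W_2^2(\mu,p)\le C\cE$. The measures $\mu$ and $\tilde u=(\proj_\cC)_\#u$ both dominate $\bar u$, so $W_2^2(\mu,\tilde u)\le D^2m$. Finally, $W_2^2(\tilde u,\rho)\le d\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
We take $J=\epsilon\int p|\nabla q|^2$. Write $A=\nabla b$ and $\delta=\sqrt\epsilon(\|A\|_\infty+\Lip(A))$. Since $\sqrt\epsilon\le\cE$, both bounds on $\cQ_\rho$ will follow from
\begin{equation}\label{eqn:comm}
\cQ_\rho[b]=-\epsilon\int p\,\nabla q\cdot A\nabla q+O\big(\|A\|_\infty\cE+\delta\big)\,.
\end{equation}
Let $S=\epsilon(\nabla^2\gamma_\epsilon)*\sigma=\epsilon(\nabla^2\psi)*q$, which is bounded by Lemma~\ref{lem:cover}. Taylor's formula at $y$ and the moment bounds for $\pi$ give
\[
\cQ_\rho[b]=\iint A(y):\Big(\frac{(x-y)\otimes(x-y)}\epsilon-I\Big)d\pi+O(\delta)=\int A:S\,d\rho+O(\delta)\,.
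\]
Since $\rho=g\sigma$, the last integral equals
\[
\int pA:S\,d\sigma+\int(g-p)A:S\,d\sigma=\text{Term I}+\text{Term II}\,.
\]

\smallskip\noindent\textbf{Term I.}
Write $S_{ij}(y)=\epsilon\int\partial_i\psi(y-z)\partial_jq(z)\,dz$, and replace $(pA)(y)$ by $(pA)(z)$. The error is at most
\[
C\epsilon\Lip(pA)\,\sigma(\cC)\,\|\nabla q\|_\infty\int|x||\nabla\psi(x)|\,dx\le C\delta\,.
\]
As $\int\partial_i\psi(y-z)\,d\sigma(y)=-\partial_iq(z)$, what remains is the main term of~\eqref{eqn:comm}.

\smallskip\noindent\textbf{Term II.}
We have $\psi+\epsilon|\nabla^2\psi|\le C\gamma_\epsilon$, $\int\nabla^2\psi=0$ and $g=\psi*u$. On $\Omega$ we also have $|u-p|\le C(\zeta^2+\zeta)$. With~\eqref{eqn:tail}, this gives on $\cC$
\[
|S|\le C\gamma_\epsilon*(|q-1|\mathbf 1_\Omega)+C\epsilon\,,\qquad|g-p|\le C\gamma_\epsilon*(\zeta^2+\zeta)+C\sqrt\epsilon\,.
\]
For $f\ge0$ and $j=1,2$, Jensen's inequality and $\gamma_\epsilon*\sigma\le C$ give $\int(\gamma_\epsilon*f)^jd\sigma\le C\int f^j$. By~\eqref{eqn:L2}, we get $\|S\|_{L^2(\sigma)}^2\le C\cE$, and then
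\[
\int|g-p||S|\,d\sigma\le C\int\zeta^2+C\|\zeta\|_{L^2}\|S\|_{L^2(\sigma)}+C\sqrt\epsilon\le C\cE\,.
\]
This proves~\eqref{eqn:comm}.

\smallskip\noindent\textbf{The bound on $J$.}
Let $q_0=(1-\dist(\cdot,\cC)/r)_+$. By~\eqref{eqn:tail} and~\eqref{eqn:L2},
\[
\|q-q_0\|_{L^2}^2+\epsilon\|\nabla q_0\|_{L^2}^2\le C\cE\,.
\]
Also $q=\gamma_{\epsilon/4}*\tilde q$, where $\tilde q=\gamma_{\epsilon/4}*\sigma$ is bounded in $L^1\cap L^\infty$. Use Plancherel's theorem, and split the frequencies at $\epsilon|\xi|^2=\Lambda\ge1$. We obtain
\[
\epsilon\|\nabla q\|_{L^2}^2\le2\Lambda\|q-q_0\|_{L^2}^2+2\epsilon\|\nabla q_0\|_{L^2}^2+\|\tilde q\|_{L^2}^2\sup_{s\ge\Lambda}se^{-s/4}\le C\Lambda\cE+Ce^{-\Lambda/8}\,.
\]
The choice $\Lambda=8\ln(2+1/\cE)$ completes the proof.
\end{proof}

\section{Estimates for the Fokker--Planck equation}\label{app:FP}

We derive~\eqref{eqn:parabolic}. The ratio $f_t=p_t/\rho^*$ solves $\partial_tf=\Delta f-\nabla U\cdot\nabla f$ with Neumann boundary condition. By the maximum principle, it stays between $\min f_0$ and $\max f_0$.

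The interior and boundary Schauder estimates~\cite[Chapter IV]{LSU} give, after rescaling, the following bound. For any solution $f$, any $x\in\cC$ and any $\tau\le\min(t,1)$,
\begin{equation}\label{eqn:schauder}
|\nabla^i\partial_t^jf_t(x)|\le C_{ij}\tau^{-(i+2j)/2}\sup\big\{|f_s(y)|:\ t-\tau/2\le s\le t,\ |y-x|\le\sqrt\tau\big\}\,.
\end{equation}

Let $t\le1$. The function $(s,y)\mapsto|y-x|^2+Cs$ is a supersolution, and its outward normal derivative is nonnegative because $\cC$ is convex. Since $|f_0(y)-f_0(x)|\le Ct^{-1/2}(t+|y-x|^2)$, comparison gives
\[
|f_s(y)-f_0(x)|\le Ct^{-1/2}\big(t+|y-x|^2+s\big)\,.
\]
Applying~\eqref{eqn:schauder} to $f-f_0(x)$ with $\tau=t$, we get $|\nabla^i\partial_t^jf_t|\le Ct^{(1-i-2j)/2}$.

For $t\ge1$, the spectral gap gives $\|f_t-1\|_{L^2(\rho^*)}\le Ce^{-\lambda t}$. The semigroup at time $\frac14$ maps $L^2$ to $L^\infty$, so $\|f_s-1\|_\infty\le Ce^{-\lambda s}$ for $s\ge\frac12$. Then~\eqref{eqn:schauder}, applied to $f-1$ with $\tau=1$, gives the same decay for the derivatives.

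The chain rule transfers these bounds to $\phi=\ln f$. Finally, $\KL[p_t|\rho^*]\le\|f_t-1\|_{L^2(\rho^*)}^2\le Ce^{-2\lambda t}$.

\end{document}
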